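# How Many Failure Modes Can an Adaptive Shiryaev–Roberts Sampler Watch? Sharp Delay Exponents and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MTSSRP procedure monitors $p$ partially observed sensors by keeping a Shiryaev–Roberts statistic for each of $K$ failure modes and reading the sensors of the leading modes. We determine how its detection delay can grow with $K$ when the modes overlap. The delay can be $K^{1-\varepsilon}$ with only $p=O(\log K)$ sensors, and hence exponential in $p$, while random sampling has delay $O(p)$. More generally, suppose that a mode is selected in proportion to the $\beta$-th power of its statistic. With polylogarithmically many sensors, the worst-case delay is then $K^{\max(1,\beta)/(1+\beta)+o(1)}$. No monotone selection rule improves on the exponent $1/2$ attained at $\beta=1$. Averaged over the modes, the delay is polynomial in $p$ and $\log K$ for all libraries exactly when $\beta\le1$. For $\beta=1$ we also prove a nonasymptotic bound whose leading term is the delay of a detector that knows the mode.

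## 1 Introduction

When only a few sensors can be read at a time, a monitoring scheme has to decide where to look. Zhao, Hu, Mei and Yan (2022) base this decision on a library of known failure modes. Their MTSSRP procedure keeps one Shiryaev–Roberts (SR) statistic per mode and follows the leaders. It schedules no exploration. Instead, the statistic of an unobserved mode rises by one per step, so that the mode should eventually take the lead. This paper asks how long that takes when the library is rich.

As a motivating example, consider two identical machines, on each of which a fault may shift any of many overlapping sets of sensors. Suppose the sampler starts on the first machine, which is in control. The readings are noise, but a rich library contains a mode that fits the recent noise well. Further readings refute this mode and at the same time create evidence for another. The second machine is not read, so it produces no such evidence. We show that a real fault there can go unobserved for a time exponential in the number of sensors.

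There are two difficulties. 1) The statistics of overlapping modes are dependent, and they choose the data from which they are computed. 2) The usual asymptotics fix $K$ and let the threshold grow, which hides the effect in a remainder term. We handle both through a law for the in-control statistics of a random library: at almost all times, at least $Kx^{-1-\eta}$ of them exceed the level $x$. An unobserved mode must climb through this crowd one unit at a time.

The paper is organized as follows. Section 2 reviews related work. Section 3 gives the formulation, the sampling rules and their properties. Section 4 concludes, and the proofs are in the appendices.

## 2 Literature Review

Related work falls into three categories.

The first keeps one statistic per data stream. Liu, Mei and Shi (2015) use compensated CUSUM statistics, and Xu, Mei and Moustakides (2021) prove second-order optimality of a cyclic rule. Zhang and Mei (2023) introduce SR-driven sampling and leave delay bounds open. Doss and Zhu (2026) prove the same delay bound for greedy and Thompson sampling with Shiryaev statistics, and suggest that randomization may be unnecessary. For overlapping modes, we find that it can make an exponential difference.

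The second allows a general finite set of post-change laws. Gopalan, Lakshminarayanan and Saligrama (2021) and Veeravalli, Fellouris and Moustakides (2023) use forced exploration, and the latter prove first-order optimality for a fixed set. Zhao et al. (2022) study the false alarm rate and long-run isolation of MTSSRP, but give no delay bound. To our knowledge, no earlier work determines how the delay of such a sampler depends on the library size.

The third concerns bandits. Slivkins, Xu and Zuo (2025) show that greedy play fails when a fixed wrong model agrees with the truth on the chosen arm. Here every leader is refuted, but is replaced by another. Zhang and Combes (2021) show that Thompson sampling can perform very poorly in high-dimensional combinatorial bandits.

We borrow several ideas. Lemma 9 is a random covering argument in the style of Shannon (1959). The transition at $\beta=1$ is analogous to freezing in Derrida's (1981) random energy model. Theorem 6 combines the information ratio of Russo and Van Roy (2016) with the stationary-delay identity used by Pollak and Tartakovsky (2009). Sampling according to posterior probabilities goes back to Thompson (1933); Halme and Koivunen (2026) discuss it for change detection.

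## 3 Proposed Methodology

Section 3.1 formulates the problem and Section 3.2 reviews MTSSRP. Section 3.3 embeds it in a family of rules, whose properties are given in Section 3.4. Section 3.5 discusses tuning.

### 3.1 Problem Formulation and Background

The vectors $X_1,X_2,\ldots\in\mathbb R^p$ are independent. Under $P^k_\nu$, their law is $N(0,I_p)$ for $t\le\nu$ and $N(\mu_k,I_p)$ for $t>\nu$. Under $P_\infty$ no change occurs. The *library* consists of $K\ge2$ known nonzero vectors $\mu_k$, with supports $S_k$.

At step $t$, a *layout* $C_t$ of $q$ sensors is chosen from the past and read. We say that mode $k$ is *hit* if $C_t\cap S_k\neq\emptyset$. The history through step $t$, including randomization, is $\mathcal F_t$. For a stopping time $T\ge1$, Pollak's delay and the stationary delay are

$$
D_k(T)=\sup_{\nu\ge0}E^k_\nu(T-\nu\mid T>\nu),\qquad
D_k^{\rm st}(T)=\frac{\sum_{\nu\ge0}E^k_\nu(T-\nu)^+}{E_\infty T}\le D_k(T).
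$$

The second is defined when $E_\infty T<\infty$.

### 3.2 Review of MTSSRP

Set $R_{k,0}=0$ and

$$
Q_{k,t}=1+R_{k,t-1},\qquad R_{k,t}=Q_{k,t}L_{k,t},\qquad
L_{k,t}=\exp\sum_{j\in C_t}\left(\mu_{kj}X_{jt}-\tfrac12\mu_{kj}^2\right).
$$

The alarm time is $T_A=\inf\{t:\max_kR_{k,t}\ge A\}$, with $A\ge2$. Under any sampling rule, $\sum_kR_{k,t}-Kt$ is a $P_\infty$-martingale. Hence

$$
E_\infty T_A\ge A/K,\qquad P_\infty(T_A\le t)\le Kt/A. \tag{1}
$$

MTSSRP chooses $C_t$ in two steps. We break all ties uniformly at random.

1. **Selection.** Select the $K_s$ modes with the largest $R_{k,t-1}$.
2. **Layout.** For each selected $k$, independently draw $\tilde x^k\sim N(\mu_k,I_p)$. Give sensor $j$ the score $\sum_k(\mu_{kj}\tilde x^k_j-\mu_{kj}^2/2)$, summed over the selected modes. Read the $q$ sensors with the largest scores.

### 3.3 Proposed Algorithm

We keep the layout step and vary the selection step. For $\beta\in(0,\infty]$, the *$\beta$-rule* selects one mode, with probabilities

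$$
\pi_t(k)=Q_{k,t}^\beta\Big/\sum_lQ_{l,t}^\beta .
$$

The limit $\beta=\infty$ is MTSSRP with $K_s=1$, the value recommended for a single fault. We propose $\beta=1$.

More generally, a rule that selects one mode is *monotone* if $R_{l,t-1}>R_{k,t-1}$ implies $\pi_t(l)\ge\pi_t(k)$. Apart from this requirement, it may depend on the library and on the whole history.

### 3.4 Properties of the Sampling Rules

Let $\delta\in(0,1]$ be a lower bound on all nonzero $|\mu_{kj}|$, and put

$$
b=\frac{\log(KA)}{\delta^2},\qquad
\theta(\beta)=\frac{\max(1,\beta)}{1+\beta},\qquad \theta(\infty)=1.
$$

In the statements below, $C$ is an absolute constant.

**Theorem 1 (Upper Bound).** For every library, every $q$ and every mode $k$, the $\beta$-rule satisfies

$$
D_k(T_A)\le Cb^2K^{\theta(\beta)}\min(p,K)^{1-\theta(\beta)}.
$$

Theorem 1 confirms that the unit increments produce exploration, however the modes overlap. The next theorem shows that the power of $K$ cannot be lowered, even by changing the stopping rule.

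**Theorem 2 (Lower Bound).** Fix $\Delta>0$, $q$, $K_s$ and $\varepsilon>0$. For all large $K$, there is a library of $K$ distinct modes, with entries in $\{0,\Delta\}$, on $p=O(\log K)$ sensors, for which every stopping time with $E_\infty T\ge K$ satisfies

$$
\max_kD_k(T)\ge
\begin{cases}
K^{1-\varepsilon}&\text{under MTSSRP sampling},\\
K^{\theta(\beta)-\varepsilon}&\text{under the $\beta$-rule},\\
K^{1/2-\varepsilon}&\text{under any monotone rule}.
\end{cases}
$$

The same bounds hold for $D_k^{\rm st}$ when $E_\infty T<\infty$. In this library, $\min_k|S_k|/p$ is bounded away from zero.

Because the bounds hold for the stationary delay, they are not a start-up effect. Theorems 1 and 2, together with (1), give the exact exponent.

**Corollary 3.** Fix $\Delta$, $q$ and $\beta$, and let $A=K^2$. Consider libraries of $K$ modes with entries in $\{0,\Delta\}$ on at most $(\log K)^2$ sensors. The largest value of $\max_kD_k(T_A)$ under the $\beta$-rule is $K^{\theta(\beta)+o(1)}$. The exponent $\theta(1)=1/2$ is the smallest possible for monotone rules.

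These libraries are not intrinsically hard to monitor.

**Proposition 4.** Suppose that at every step, with conditional probability at least $\omega>0$, the layout is drawn uniformly at random. Then $D_k(T_A)\le Cbp/(\omega|S_k|)$.

On the library of Theorem 2 with $A=K^2$, random sampling therefore has delay $O(p)$, while MTSSRP has delay $e^{\Omega(p)}$.

One might hope that only a few exceptional modes are neglected. This depends sharply on $\beta$.

**Theorem 5 (Phase Transition).**

(a) If $\beta\le1$, then for every library, $K^{-1}\sum_kD_k(T_A)\le Cb^2p^3$.

(b) Fix $\beta\in(1,\infty]$, $\Delta>0$, $q$ and $\varepsilon>0$. For all large even $K$, there is a library of $K$ distinct modes, with entries in $\{0,\Delta\}$, on $O(\log K)$ sensors, such that for all $A\ge K^2$ and **every** mode $k$,

$$
D_k(T_A)\ge E_0^kT_A\ge K^{\frac{\beta-1}{\beta+1}-\varepsilon}.
$$

For $\beta=\infty$ the exponent is $1-\varepsilon$.

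The library in (b) consists of the two identical machines of Section 1.

Finally, the rule $\beta=1$ also exploits the library. For the next result, a selected mode $k$ may draw its layout from any fixed law $\rho_k$. Put

$$
g_k(\mathcal C)=\tfrac12\sum_{j\in\mathcal C}\mu_{kj}^2,\qquad I_k=E_{\mathcal C\sim\rho_k}\,g_k(\mathcal C).
$$

**Theorem 6 (Efficiency).** Let $\beta=1$, and suppose that all $|\mu_{kj}|\le1$ and all $I_k>0$. With $\bar D=K^{-1}\sum_kD_k^{\rm st}(T_A)$,

$$
\frac1K\sum_kI_kD_k^{\rm st}(T_A)\le\log A+2q+3\sqrt{pq\,\bar D\log(eK\bar D)}.
$$

In particular, if all $I_k$ equal $I$, then $\bar D\le(1+o(1))(\log A)/I$ as soon as $\log A\gg(pq/I)\log(Kp/I)$. This is the first-order delay of a detector that knows $k$ and samples from $\rho_k$. The bound needs neither forced exploration nor any separation between modes.

### 3.5 Choice of Parameters

**Choice of $\beta$.** The value $\beta=1$ minimizes the worst-case exponent and is the largest value with a polynomial average delay.

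**Choice of $K_s$.** By Theorem 2, no fixed $K_s$ prevents a delay of $K^{1-\varepsilon}$.

**Additional exploration.** If every mode must be protected, monotone selection alone is insufficient. Proposition 4 shows that a small fraction of uniformly random layouts suffices.

## 4 Conclusion

In a rich library of overlapping failure modes, following the largest SR statistic can be exponentially slower than random sampling. Selecting modes in proportion to their statistics removes this loss on average, and gives the best worst-case exponent among monotone rules.

Our lower bounds are asymptotic in $K$. They do not conflict with the experiments of Zhao et al. (2022) on small libraries, and we have run no simulations. For $1<\beta<\infty$, the exact exponent of the mode-averaged delay remains open between the bounds of Theorems 5(b) and 1.

## Appendix A: Two Lemmas and Proof of Proposition 4

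Samplers are understood to keep running after an alarm. Put $h=\delta^2/8$. We use three elementary facts.

- **(F1)** $P^k_\nu$ and $P_\infty$ agree on events in $\mathcal F_t$ on which $k$ is not hit during $(\nu,t]$. The likelihood ratio equals one there.
- **(F2)** When a single mode is selected, it is hit with probability at least $1/2$. Indeed, each sensor in its support has a positive score with probability above $1/2$, and all other scores are zero.
- **(F3)** Given the past and the layout, $E_\infty L_{k,t}^{1/2}=e^{-g_k(C_t)/4}$. For $t>\nu$, $E_\nu^kL_{k,t}^{-1/2}$ has the same value. This value is at most $e^{-h}$ if $k$ is hit.

**Lemma 7.** Suppose that under $P^k_\nu$, at every time $t$ with $\nu\le t<T_A$, the conditional expected wait for the next hit of $k$ or the alarm is at most $W$. If this holds for all $\nu$, then $D_k(T_A)\le CbW$.

*Proof.* Let $\Lambda_t=\prod_{\nu<i\le t}L_{k,i}$, so $\Lambda_t\le R_{k,t}$ for $t>\nu$. Let $H_t$ count the hits of $k$ in $(\nu,t]$. By (F3), $\Lambda_t^{-1/2}e^{hH_t}$ is a nonnegative supermartingale. By Ville's inequality, the $i$-th hit strictly precedes the alarm with probability at most $\sqrt A\,e^{-hi}$, given $\mathcal F_\nu$. The expected number of waits is thus at most $\sum_{i\ge0}\min(1,\sqrt A\,e^{-hi})\le Cb$. ∎

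Proposition 4 follows with $W=p/(\omega|S_k|)$.

**Lemma 8.** For any sampling rule, any mode $k$, any $x>0$ and any bounded stopping time $\tau$,

$$
E_\infty\#\{t\le\tau:\ k\text{ is hit at }t,\ Q_{k,t}\ge x\}\le\frac{18\,E_\infty\tau}{\delta^2x}.
$$

*Proof.* Let $Y_t=\log(1+R_{k,t}/x)$ and $u=Q_{k,t}/(Q_{k,t}+x)$. Then

$$
Y_t-Y_{t-1}\le\frac1x+\log(uL_{k,t}+1-u).
$$

Given the past and the layout, the last term has mean $-\mathrm{KL}(f\,\|\,uf'+(1-u)f)\le0$, where $f$ and $f'$ are the pre- and post-change laws of the readings. At a counted step, $u\ge1/2$ and $\mathrm{TV}(f,f')\ge2\Phi(\delta/2)-1\ge\delta/3$. By Pinsker's inequality, the mean is then at most $-\delta^2/18$. Sum over $t\le\tau$ and use $Y_\tau\ge0=Y_0$. ∎

## Appendix B: Proof of Theorem 1

Start the statistics at arbitrary values in $[0,A)$ and work under $P_\infty$. Let $\zeta$ be the first hit of $k$. Put

$$
m=\min(p,K),\quad n=\lceil h^{-1}\log(20K\sqrt A)\rceil,\quad w=40mn,\quad x=1440K/\delta^2 .
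$$

Choose an absolute constant $C_1\ge1$ with $80w\le C_1bm$ and $2x\le C_1bK$. Let $N_0=C_1bK^\theta m^{1-\theta}\ge w$, where $\theta=\theta(\beta)$. Let $N$ be a multiple of $w$ in $[10N_0,11N_0]$. We will show that

$$
P_\infty(\zeta\wedge T_A>2N)\le2/5. \tag{2}
$$

By (F1) and the Markov property, Lemma 7 then applies with $W=4N$, which proves the theorem.

For $t\in(N,2N]$, write

$$
Q_{l,t}=U_{l,t}+R_{l,t-w-1}\Pi_{l,t},\qquad
\Pi_{l,t}=\prod_{i=t-w}^{t-1}L_{l,i},\qquad
U_{l,t}=1+\sum_{u=t-w}^{t-1}\prod_{i=u}^{t-1}L_{l,i}.
$$

Call $l$ *fresh* at $t$ if it was hit in at least $n$ of the preceding $w$ steps. Each of the following four events has probability at most $1/20$, on average over $t\in(N,2N]$.

1. *Some fresh $l$ has $\Pi_{l,t}>1/A$.* By (F3) and Markov's inequality, this has probability at most $K\sqrt A\,e^{-hn}$.

2. *$\sum_lU_{l,t}>20K(w+1)$.* This follows from $E_\infty U_{l,t}=w+1$.

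3. *The selected mode is not fresh.* Take a block of $w$ steps. Whenever a non-fresh mode is selected and hit, charge the step to a sensor of that mode which was read. No sensor is charged more than $n$ times, because after $n$ charges every mode containing it is fresh for the rest of the block. Likewise, no mode accounts for more than $n$ charges. There are thus at most $mn$ charges. By (F2), the expected number of non-fresh selections in the block is at most $2mn=w/20$.

4. *The selected mode $l$ has $U_{l,t}\ge x$.* The statistic $Q_{l,t}$, recomputed on the same data from a zero start, is at least $U_{l,t}$. By Lemma 8 and (F2), the expected number of such steps is at most $72KN/(\delta^2x)=N/20$.

Let $F_t$ be the set of fresh modes with $U_{l,t}<x$. Suppose that $\zeta\wedge T_A\ge t$ and that events 1 and 2 do not occur. Every $l\in F_t$ then has $Q_{l,t}\le U_{l,t}+1\le2U_{l,t}$. Hence

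$$
\max_{l\in F_t}Q_{l,t}\le2x,\qquad\sum_{l\in F_t}Q_{l,t}\le80Kw. \tag{3}
$$

It follows that $\sum_{l\in F_t}Q_{l,t}^\beta$ is at most $K(80w)^\beta$ for $\beta\le1$, and at most $(2x)^{\beta-1}80Kw$ for $1\le\beta<\infty$. Both bounds are at most $N_0^{1+\beta}$.

Mode $k$ has not yet been hit, so $Q_{k,t}\ge t>N_0$. Therefore

$$
\pi_t(F_t)\le N_0\,\pi_t(k). \tag{4}
$$

For $\beta=\infty$, (4) holds because $2x\le N_0$ forces $\pi_t(F_t)=0$.

By (F2), $\sum_tE_\infty[\pi_t(k);\zeta\ge t]\le2$. Outside events 3 and 4, the selected mode lies in $F_t$. Summing over $t\in(N,2N]$ gives

$$
N\,P_\infty(\zeta\wedge T_A>2N)\le N/5+2N_0\le2N/5,
$$

which is (2). ∎

## Appendix C: Construction of the Library

Fix $\Delta$, $q$, $d=\max(2,K_s)$ and $\eta\in(0,1/10)$. From here through Appendix E, constants in lower-bound arguments may depend on these quantities.

Given a set $V$ of sensors, call a sampling rule *symmetric* if it has the following property. At each step it selects at most $d$ modes. Given the past and the selection, the law of the layout is invariant under all permutations of $V$ that preserve each selected support. Every rule in Theorem 2 is symmetric.

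**Lemma 9.** There are constants $a>0$ and $n_0$ such that the following holds for all large $M$. There are $M$ distinct modes, called the *crowd*, with entries in $\{0,\Delta\}$, on a set $V$ of $s=\Theta(\log M)$ sensors. Their supports have size $\Omega(s)$, and:

(i) If only crowd modes are selected, the layout of Section 3.2 lies in $V$ with probability at least $1-M^{-2}$.

(ii) For each fixed $u$ and all large $M$, any $u$ sensors are avoided by at least $c_uM$ crowd modes, where $c_u>0$.

(iii) Consider a symmetric rule under $P_\infty$, and list the individual readings of $V$ in order. Let

$$
n_0\le n\le n_1:=\lceil a^{-1}(1-2\eta)\log M\rceil .
$$

A window of $n$ consecutive readings is *regular*, in the sense defined in the proof, with probability at least $1-e^{-3an}$, given everything before its first reading. If the last $n$ readings made by time $t$ form a regular window, then

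$$
\#\{\text{crowd modes }l:R_{l,t}\ge e^{an}\}\ge Me^{-(1+\eta)an}\ge M^\eta. \tag{5}
$$

*Proof.* **Constants.** Let $I=\Delta^2/2$ and $\ell=\Delta\xi-I$, where $\xi\sim N(0,1)$. Then $Ee^\ell=1$ and $E\ell e^\ell=I$. Choose $\varrho\in(0,1/2)$ with

$$
I+11\varrho\le(1+\eta)(I-5\varrho).
$$

Choose $\lambda\ge1$ so that $\phi_1(\ell)=e^\ell\mathbf 1\{|\ell|\le\lambda\}$ and $\phi_2(\ell)=\ell\phi_1(\ell)$ have means within $\varrho$ of $1$ and $I$. Put $B=\lambda e^\lambda$ and $\kappa=\varrho/(5B)$. Finally, choose $\alpha>0$ with $\alpha B^2\le\varrho$ and $2\alpha I\le\kappa^2$, and set $a=\alpha(I-5\varrho)$.

**The supports.** Let $s=\lceil C_0\log M\rceil$ and $s_0=\alpha^ds/2$. Take $C_0$ so large that, for large $M$,

$$
(2M)^de^{-s_0/4}<1/2,\qquad s_0-q\ge n_1/\kappa,\qquad e^{-s_0/16}\le M^{-2}.
$$

Let $\mathsf P$ be the law of a subset of $V$ that contains each sensor independently with probability $\alpha$. Draw $M$ supports independently from $\mathsf P$. We use the Chernoff bound: a binomial variable with mean $z$ is below $z/2$ with probability at most $e^{-z/8}$. With positive probability, both of the following hold.

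- **(P1)** Every cell of the Venn diagram of any $d$ supports has at least $s_0$ sensors.
- **(P2)** Every family of the form $\mathcal H=\{S:\sum_{j\in S}v_j\ge y\}$ with $\mathsf P(\mathcal H)\ge M^{\eta-1}$ contains at least $M\mathsf P(\mathcal H)/2$ of the supports.

For (P1), take a union bound over at most $(2M)^d$ cells. For (P2), half-spaces in $\mathbb R^s$ have VC dimension $s+1$. By Sauer's lemma there are at most $(2^s+1)^{s+1}=e^{O(\log^2M)}$ such families, and each fails with probability at most $e^{-M^\eta/8}$.

Fix supports satisfying both properties. By (P1), they are distinct and have size at least $s_0$. Property (P2) gives (ii).

For (i), the selected supports share at least $s_0$ sensors. Their scores are independent, and each is positive with probability above $1/2$. So at least $s_0/4\ge q$ scores are positive, except with probability $e^{-s_0/16}$. Sensors outside $V$ have score zero.

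**Regular windows.** At each step, first reveal the selection and the number of layout sensors in each Venn cell of the selected supports. Then reveal the readings of $V$ one at a time, in random order within each cell. By symmetry and (P1), the next sensor is uniform on at least $s_0-q$ sensors, and its value is an independent $N(0,1)$ variable. If the list of readings is finite, extend it by dummy readings of this kind.

Let the window have sensors $j_i$ and log-likelihood ratios $\ell_i$, for $i\le n$. Call it *regular* if

- the averages of $\phi_1(\ell_i)$ and $\phi_2(\ell_i)$ are within $2\varrho$ of $1$ and $I$, and
- at most $2\kappa n$ readings repeat an earlier sensor of the window.

Each reading is a repeat with conditional probability at most $\kappa$. By the Hoeffding and Azuma inequalities, the window is irregular with probability at most

$$
4e^{-n\varrho^2/(2B^2)}+e^{-2\kappa^2n}\le5e^{-4an}\le e^{-3an},
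$$

provided $n_0$ is large.

**Many modes fit a regular window.** Let $G$ be the set of indices $i>q$ such that $|\ell_i|\le\lambda$ and $j_i$ occurs only once in the window. Discarding the first $q$ readings and all readings of repeated sensors removes at most $q+4\kappa n\le5\kappa n$ terms. Since $|\phi_1|,|\phi_2|\le B$,

$$
\Big|\sum_{i\in G}e^{\ell_i}-n\Big|\le3\varrho n,\qquad
\Big|\sum_{i\in G}\ell_ie^{\ell_i}-nI\Big|\le3\varrho n. \tag{6}
$$

Let $\mathcal H$ be the family of sets $S$ that avoid every $j_i$ with $i\notin G$ and satisfy $\sum_{i\in G:\,j_i\in S}\ell_i\ge an$. It has the form in (P2), with very negative weights on the avoided sensors.

Form a random set $H\subseteq G$ by including each $i$ independently with probability $\alpha e^{\ell_i}/(1+\alpha e^{\ell_i})$, and put $\ell(H)=\sum_{i\in H}\ell_i$. For any fixed value of $H$, the set $S$ meets the window's sensors exactly in $\{j_i:i\in H\}$ with $\mathsf P$-probability at least $\alpha^{|H|}(1-\alpha)^n$. Therefore

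$$
\mathsf P(\mathcal H)\ge(1-\alpha)^n\prod_{i\in G}(1+\alpha e^{\ell_i})\cdot E\big[e^{-\ell(H)};\ \ell(H)\ge an\big].
$$

We have $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. By (6) and $\alpha B^2\le\varrho$, the factor before the expectation is thus at least $e^{-5\varrho\alpha n}$.

Similarly, $|E\ell(H)-\alpha nI|\le4\varrho\alpha n$, and $\operatorname{Var}\ell(H)\le\lambda^2n$. For large $n_0$, Chebyshev's inequality gives $|\ell(H)-\alpha nI|\le5\varrho\alpha n$ with probability at least $1/2$. Hence

$$
\mathsf P(\mathcal H)\ge\tfrac12e^{-\alpha n(I+10\varrho)}\ge2e^{-(1+\eta)an}.
$$

Since $(1+\eta)(1-2\eta)<1-\eta$, we have $e^{-(1+\eta)an}\ge M^{\eta-1}$ for $n\le n_1$ and large $M$. By (P2), at least $Me^{-(1+\eta)an}$ supports lie in $\mathcal H$.

Let $u$ be the step containing the first reading of the window. The readings of $V$ at steps $u+1,\dots,t$ lie in the window and include all of $G$. Every mode $l$ with $S_l\in\mathcal H$ therefore has $R_{l,t}\ge\prod_{i=u+1}^tL_{l,i}\ge e^{an}$. ∎

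## Appendix D: Proof of Theorem 2

Take $\eta<\varepsilon/2$ and a crowd of $M=K-1$ modes. Add a mode $0$ that shifts by $\Delta$ a set $S_0$ of $s$ further sensors. Put $\delta=\min(\Delta,1)$ and $x=M^{1-2\eta}$, and work under $P_\infty$.

**Step 1: mode 0 is rarely selected while its statistic is small.** For each rule we choose a level $D$ and a window length $n$ with the following property. If $Q_{0,t}<D$ and the last $n$ readings of $V$ before step $t$ are regular, then mode $0$ is selected with probability at most $1/D$.

- *MTSSRP, including $\beta=\infty$.* Take $D=x$ and $n=n_1$. By (5), at least $M^\eta\ge K_s$ modes outrank mode $0$.
- *$1<\beta<\infty$.* Take $D=x^{\beta/(1+\beta)}$ and $n=n_1$. By (5), $\pi_t(0)\le(D/x)^\beta=1/D$.
- *$\beta\le1$.* Take $D=x^{1/(1+\beta)}$ and $n=n_1$. Since every $Q_{l,t}\ge1$, we have $\pi_t(0)\le D^\beta/M\le1/D$.
- *Monotone rules.* Take $D=\sqrt x$ and $n=\lceil a^{-1}\log D\rceil$. By (5), at least $e^{-(1+\eta)a}MD^{-1-\eta}$ modes outrank mode $0$. This number exceeds $D$ for large $M$, because $(2+\eta)(1/2-\eta)<1$. Monotonicity gives $\pi_t(0)\le1/D$.

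By Lemma 9(i), mode $0$ is hit at such a step with probability at most $2/D$. In every case, $e^{-3an}\le1/D$ and $nD\le K/2$ for large $K$.

**Step 2: the sampler rarely visits both groups of sensors.** Let $\tau=T\wedge N$, with $N$ so large that $E_\infty\tau\ge K/2$. Divide time into consecutive *tours*, each ending as soon as both $V$ and $S_0$ have been read during it. Let $\mathcal N$ be the number of tours that meet $\{1,\dots,\tau\}$.

Call an index $i\ge0$ *bad* if $i<n$ or if the window ending at the $i$-th reading of $V$ is irregular. Whether a window starts by time $\tau$ is determined before its first reading. By Lemma 9(iii), the expected number of bad indices reached by time $\tau$ is at most $n+qE_\infty\tau/D$.

For each tour completed by time $\tau$, take its first hit $t$ of mode $0$. Let $i$ be the number of readings of $V$ before step $t$. There are three cases.

- The index $i$ is bad. Each index arises from at most two tours, because every completed tour reads $V$.
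- $Q_{0,t}\ge D$. These hits are counted by Lemma 8.
- The step is covered by Step 1.

Consequently,

$$
E_\infty\mathcal N\le1+2n+(2q+18\delta^{-2}+2)\frac{E_\infty\tau}{D}\le C'\frac{E_\infty\tau}{D},
$$

where $C'$ depends only on $q$ and $\delta$.

**Step 3: long tours force long delays.** Let mode $1$ be any crowd mode. Suppose that a tour, truncated at $\tau$, occupies the steps in $(\sigma,\sigma+z]$. For each of the $z(z+1)/2$ pairs $\sigma\le\nu\le t<\sigma+z$, we have $T>t$, and at least one of modes $0$ and $1$ is not hit during $(\nu,t]$.

Now $E^k_\nu(T-\nu)^+=\sum_{t\ge\nu}P^k_\nu(T>t)$. Using (F1) and then the Cauchy–Schwarz inequality twice,

$$
\sum_{k=0,1}\ \sum_{\nu<N}E^k_\nu(T-\nu)^+
\ge E_\infty\frac{\tau^2}{2\mathcal N}
\ge\frac{(E_\infty\tau)^2}{2E_\infty\mathcal N}
\ge\frac{D\,E_\infty\tau}{2C'}.
$$

The left side is at most $(D_0(T)+D_1(T))E_\infty\tau$, so $\max_kD_k(T)\ge D/(4C')$. Letting $N\to\infty$ gives the same bound for $D_k^{\rm st}$. The choices of $D$, together with $2\eta<\varepsilon$, give the stated exponents. ∎

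## Appendix E: Proof of Theorem 5

**(a)** By (F2), each mode $l$ has a sensor $j(l)\in S_l$ that is read with probability at least $1/(2p)$ when $l$ is selected. Let $\mathcal G_k=\{l:j(l)=j(k)\}$. Then $\sum_k1/|\mathcal G_k|\le p$.

Follow Appendix B. For $\beta\le1$ we have $1\le Q_{l,t}^\beta\le Q_{l,t}$. By (3), inequality (4) can be replaced by

$$
\pi_t(F_t)\le\frac{80Kw}{|\mathcal G_k|}\,\pi_t(\mathcal G_k).
$$

Also, $\sum_tE_\infty[\pi_t(\mathcal G_k);\zeta\ge t]\le2p$. The proof of (2) therefore works with $N_0=80pKw/|\mathcal G_k|$. Lemma 7 gives $D_k(T_A)\le Cb^2p^2K/|\mathcal G_k|$. Averaging over $k$ proves (a).

**(b)** Take $\eta<\min(\beta-1,\varepsilon/4)$. Place two copies of a crowd of $M=K/2$ modes on disjoint sensor sets $V$ and $V'$. Put

$$
x=M^{1-2\eta},\qquad D=\lfloor x^{(\beta-1-\eta)/(\beta+1)}\rfloor ,
$$

with $D=\lfloor x\rfloor$ if $\beta=\infty$. Constants may now also depend on $\beta$.

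Call a step *confined* if the selected mode belongs to the first copy and the layout lies in $V$. Let $\chi_t$ be the conditional probability that step $t$ is confined. Let $P^*$ be the in-control law of the sampler in which each step is conditioned on being confined. When $\chi_t=0$, this sampler uses a uniform layout in $V$. It is symmetric, and

$$
P_\infty(\text{steps }1,\dots,D\text{ are confined})=E^*\prod_{t\le D}\chi_t. \tag{7}
$$

Choose a constant $t_0$ such that $qt_0\ge n_0$, $\sum_{t\ge t_0}e^{-3aqt}\le1/4$, and $e^{aqt}>t$ for all $t\ge t_0$. Put $n(t)=\min(qt,n_1)$. By Lemma 9(iii), with $P^*$-probability at least $3/4-Dx^{-3}\ge1/2$, the last $n(t)$ readings are regular at every time $t\in[t_0,D)$.

On this event, we bound the probability of selecting from the first copy at step $t+1$. All statistics of the second copy equal $t$.

- For $t<t_0$, Lemma 9(ii) gives at least $cM$ modes of the first copy that have never been hit. Their statistics also equal $t$, so the probability is at least $c/(1+c)$.
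- For $t_0\le t<D$ and $\beta=\infty$, the probability is one, by (5) and $e^{an(t)}>t$.
- For $t_0\le t<D$ and $\beta<\infty$, (5) shows that it is at least $1/(1+u_t)$, where $u_t=(t+1)^\beta e^{-(\beta-1-\eta)an(t)}$.

In the last case,

$$
\sum_{t<D}u_t\le\sum_{t\ge0}(t+1)^\beta e^{-(\beta-1-\eta)aqt}+D^{\beta+1}x^{-(\beta-1-\eta)}=O(1).
$$

By Lemma 9(i), keeping the layouts in $V$ costs a further factor of at least $(1-M^{-2})^D\ge1/2$. Thus (7) is at least a constant $c'>0$.

By (1), $P_\infty(T_A\le D)\le D/K\to0$. By (F1), every mode $k$ of the second copy therefore has $E_0^kT_A\ge c'D/2$ for large $K$. Symmetry gives the same bound for the first copy. The exponent of $M$ in $D$ is at least $\frac{\beta-1}{\beta+1}-3\eta$, which proves (b). ∎

## Appendix F: Proof of Theorem 6

Write $T=T_A$, $\gamma=E_\infty T$ and $Z_t=\sum_kQ_{k,t}$. Since all $I_k>0$, each step raises an alarm with probability bounded below. Hence $\gamma<\infty$.

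**Step 1: change of measure.** On $\mathcal F_{t-1}$, we have $\sum_{\nu<t}dP_\nu^k/dP_\infty=Q_{k,t}$. Therefore

$$
\gamma D_k^{\rm st}=E_\infty\sum_{t\le T}Q_{k,t},\qquad E_\infty\sum_{t\le T}Z_t=K\gamma\bar D. \tag{8}
$$

Under $P_\nu^k$, the increments of $\sum_{\nu<i\le t}\log L_{k,i}$ are conditionally $N(g,2g)$, with $g=g_k(C_t)\le q/2$. On $\{T>\nu\}$, the alarm comes no later than the first passage of this sum over $\log A$. The mean excess of a Gaussian variable over a level decreases with the level, so the expected overshoot is at most $q/2+\sqrt q\le2q$. Optional stopping gives

$$
E_\nu^k\sum_{\nu<t\le T}g_k(C_t)\le(\log A+2q)\,P_\infty(T>\nu).
$$

Summing over $\nu$ and $k$,

$$
E_\infty\sum_{t\le T}\sum_kQ_{k,t}\,g_k(C_t)\le K\gamma(\log A+2q). \tag{9}
$$

**Step 2: information ratio.** Given $\mathcal F_{t-1}$, let $J\sim\pi_t$ be the selected mode, and let $J'\sim\pi_t$ be independent of $(J,C_t)$. Put $u_j=P(j\in C_t)$ and $v_j=\operatorname{Var}(\mu_{Jj})$. Since $y^2/2$ is 1-Lipschitz on $[-1,1]$,

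$$
\Gamma_t:=Eg_J(C_t)-Eg_{J'}(C_t)
=\sum_j\operatorname{Cov}\big(\mathbf 1\{j\in C_t\},\tfrac12\mu_{Jj}^2\big)
\le\Big(p\sum_ju_jv_j\Big)^{1/2}.
$$

Let $Y\sim N(\mu_{J'},I_p)$. Let $\mathcal I_t$ be the mutual information between $J'$ and $(Y_j)_{j\in C_t}$, given $C_t$. Pinsker's inequality, applied to the event $\{Y_j>0\}$, gives

$$
I(J';Y_j)\ge2\operatorname{Var}\Phi(\mu_{J'j})\ge2\Phi'(1)^2v_j\ge v_j/9.
$$

The information in $q$ coordinates is at least the average of their individual informations. Thus $\mathcal I_t\ge\sum_ju_jv_j/(9q)$, and

$$
\Gamma_t\le3\sqrt{pq\,\mathcal I_t}. \tag{10}
$$

**Step 3: entropy balance.** For $y\in[0,\infty)^K$, put $|y|=\sum_ky_k$ and

$$
\Psi(y)=|y|\log|y|-\sum_ky_k\log y_k\ge0.
$$

This is $|y|$ times the entropy of $y/|y|$. Write $R_t$ and $Q_t$ for the vectors of statistics. Bayes' formula gives

$$
E_\infty[\Psi(R_t)\mid\mathcal F_{t-1}]=\Psi(Q_t)-Z_t\mathcal I_t.
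$$

Since $(y+1)\log(y+1)\ge y\log y$ and $y\log y$ is convex, we also have $\Psi(Q_t)-\Psi(R_{t-1})\le K\log(eZ_t)$. Sum over $t\le T$, using $\Psi(R_0)=0$, and apply Jensen's inequality with (8):

$$
E_\infty\sum_{t\le T}Z_t\mathcal I_t\le K\,E_\infty\sum_{t\le T}\log(eZ_t)\le K\gamma\log(eK\bar D). \tag{11}
$$

Finally, $Z_tEg_J(C_t)=\sum_kQ_{k,t}I_k$. By (8)–(11) and the Cauchy–Schwarz inequality,

$$
\gamma\sum_kI_kD_k^{\rm st}
\le K\gamma(\log A+2q)+E_\infty\sum_{t\le T}Z_t\Gamma_t
\le K\gamma\Big(\log A+2q+3\sqrt{pq\,\bar D\log(eK\bar D)}\Big).
$$

Dividing by $K\gamma$ completes the proof. ∎
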